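# Aligned Joint Embedding and Minimax Bounds for Multi-Level Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint embedding predicts pairwise links and hyperlinks from shared latent factors. We study how accurately hyperlink probabilities can be estimated in the model of Yuan and Qu, with bounded factors, fixed hyperlink order $m\ge3$, fixed rank $r\ge2$, and independent uniform sampling. Suppose there are $N$ nodes, and that $n_2$ pairwise and $n_m$ hyperlink statuses are observed on average. We construct an estimator whose mean squared error is at most of order
$$\frac{N}{n_m+\kappa n_2+\sqrt{Nn_2}}+\frac{\log(2+n_m)}{n_m}+\frac{\rho^2}{N}.$$
Here $\kappa\ge0$ bounds the smallest eigenvalue of the latent second-moment matrix from below, and $\rho$ bounds the dependency of hyperlinks on cliques. The estimator uses neither quantity. Truncated at one, this rate is minimax optimal, logarithm included, when $\kappa=0$, $r>m$ and $n_m\le N^3$. This covers all sampling rates for three-way links of rank at least four. For every $r\ge2$ and every $\kappa$ below a constant, the rate is also optimal when $N\log N\le n_m\le N^2/\rho^2$. For the original joint embedding estimator, we make the dependence on $N$ explicit and reduce the cost of link overlap from quadratic to linear.

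**Key words:** dependent links, hypergraph, latent factor model, minimax lower bound, Procrustes alignment, tensor completion.

## 1 Introduction

Many networks record relations at more than one level. A social network contains friendships and social circles, and a protein network contains pairwise interactions and complexes. The multi-way relations, or hyperlinks, are usually the more expensive to verify. It is therefore useful to know how many hyperlink observations a given number of pairwise observations can replace.

Yuan and Qu [14] proposed a model in which both levels share latent factors, and a hyperlink is more likely when its nodes form a clique. Their Theorem 4.1 states a squared error rate of $(1+C_0\rho)^2/(n_2+n_m)$ for joint link embedding (JLE), where $C_0$ measures how many observed hyperlinks overlap in a pair. This statement does not display the role of the network size, and it comes with no lower bound. It also suggests that the two sample sizes simply add.

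Related work treats other parts of the problem. For a single tensor, Ghadermarzy, Plan and Yılmaz [4] show that order $N$ entries suffice for a fixed accuracy. Fast rates are obtained in [8, 12] under conditions on incoherence or signal strength. Side information is used in [6, 7, 13], whose guarantees need at least order $N$ tensor entries. Nie et al. [9] share latent positions across hyperedge orders and attain the rate of the most informative order. Their hyperedges are conditionally independent, and their scores are invariant under rotation of the latent space. Neither property holds in the model of [14].

In this paper we give upper and lower bounds for that model. The starting point is that pairwise links determine the latent factors only up to rotation, whereas hyperlink probabilities depend on the rotation. The proposed estimator embeds the pairwise network first. It then decides from the data whether to use the hyperlinks only to rotate this embedding, or to estimate the factors afresh.

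The theory gives three conclusions, within the ranges listed in Corollary 4.4.

1. The effective sample size is $n_m+\kappa n_2+\sqrt{Nn_2}$. Under the boundedness assumption of [14] alone, $n_2$ pairwise observations are worth only $\sqrt{Nn_2}$ hyperlink observations in the worst case.
2. The rotation has a cost that does not grow with $N$. When $\kappa=0$ and $r>m$, this cost is of order $\log(n_m)/n_m$, although a rotation has finitely many parameters.
3. Clique dependency adds $\rho^2/N$. When $\kappa=0$ and $n_m\le N^3$, no estimator avoids this term, even if the dependency is known and every pair is observed.

In particular, the rate stated in [14] cannot hold with constants free of $N$. Our results therefore correct that theorem as well as sharpen it.

Section 2 sets out the model, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the Supplementary Materials at the end.

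## 2 Background and Notations

Fix $m\ge3$, $r\ge2$, $\beta\ge1$ and $C>0$, all known, and let $N\ge m+r$. The letters $K$ and $c$ denote positive constants that depend only on $(m,r,\beta,C)$ and may change from line to line. The same applies to the constants in $\asymp$.

For $k\in\{2,m\}$, let $\mathcal E_k$ be the set of $k$-subsets of $\{1,\dots,N\}$, and let $M_k=\binom Nk$. Node $i$ has a latent factor $Z_i\in\mathbb R^r$, the $i$th row of $Z$. The scores of [14] are
$$\eta_{ij}(Z)=Z_i^TZ_j,\qquad \eta_e(Z)=\sum_{\{i,j\}\subset e}Z_i^TZ_j+\beta f_e(Z),\quad e\in\mathcal E_m,$$
where
$$f_e(Z)=\sum_{l=1}^r\psi_{l,e}\prod_{i\in e}|Z_{il}|.$$
Here $\psi_{l,e}=1$ if the entries $Z_{il}$, $i\in e$, are all nonnegative or all negative, and $\psi_{l,e}=-1$ otherwise. At both levels the link probability is $\theta_e(Z)=\sigma(\eta_e(Z))$, where $\sigma$ is the logistic function.

Let $Z^*$ be the true factors. The pairwise statuses $\mathbf Y=\{Y_{ij}\}$ are independent Bernoulli variables with means $\theta_{ij}(Z^*)$. For $e\in\mathcal E_m$, define the clique indicator and the clique probability by
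$$\Delta_e=\prod_{\{i,j\}\subset e}Y_{ij},\qquad q_e(Z)=\prod_{\{i,j\}\subset e}\theta_{ij}(Z).$$
Given $\mathbf Y$, the hyperlink statuses are independent, with
$$P(Y_e=1\mid\mathbf Y)=\theta_e(Z^*)+\rho_e\{\Delta_e-q_e(Z^*)\}.\tag{1}$$
This formula is forced by the specification in [14]: the conditional probability depends on $\mathbf Y$ through $\Delta_e$, has mean $\theta_e(Z^*)$, and rises by $\rho_e$ when the clique is present.

The status of $e\in\mathcal E_k$ is observed when $A_e=1$. The $A_e$ are independent Bernoulli variables with means $p_k\in(0,1]$, and they are independent of the statuses. The expected sample sizes $n_k=p_kM_k$ are known.

For an array $T$ indexed by $\mathcal E_k$, write $\|T\|^2=M_k^{-1}\sum_eT_e^2$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Put
$$\theta^{(k)}(Z)=(\theta_e(Z))_{e\in\mathcal E_k},\qquad d_k(Z,W)=\|\theta^{(k)}(Z)-\theta^{(k)}(W)\|.$$
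Finally, $\kappa(Z)$ is the smallest eigenvalue of $Z^TZ/N$.

## 3 Methodology

### 3.1 Joint Link Embedding

We search over the rotation-invariant set $\mathcal B=\{Z:\max_i|Z_i|\le C\sqrt r\}$ and use the losses
$$\ell_k(Z)=\frac1{n_k}\sum_{e\in\mathcal E_k}A_e\{Y_e-\theta_e(Z)\}^2,\qquad k\in\{2,m\}.$$
Given $w>0$ and $\lambda,\tau\ge0$, a JLE estimator is any point of $\mathcal B$ that minimizes
$$\ell_2(Z)+w\ell_m(Z)+\lambda\|Z\|_F^2\tag{2}$$
to within $\tau$. This is the criterion of [14] with a common hyperlink weight, normalized by expected rather than realized sample sizes.

### 3.2 Aligned Joint Embedding

When hyperlinks are scarce, we use them to fit only the parameters that the pairwise network cannot identify. Fitting a small model on top of a learned representation is a familiar idea in transfer learning; see, for example, [2].

Fix a $(1+n_m)^{-1/2}$-net $\mathcal Q$ of the orthogonal group $O(r)$ in Frobenius norm, with $\log|\mathcal Q|\le K\log(2+n_m)$. Ties below are broken by a fixed rule.

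**Step 1: Embed the pairwise network.** Compute $\tilde Z\in\arg\min_{\mathcal B}\ell_2$.

**Step 2: Measure its information.** Compute $\hat\nu=\kappa(\tilde Z)\,n_2+\sqrt{Nn_2}$.

**Step 3: Align or refit.** If $n_m\le\hat\nu$, set $\hat Z=\tilde Z\hat Q$, where $\hat Q\in\arg\min_{Q\in\mathcal Q}\ell_m(\tilde ZQ)$. Otherwise, take $\hat Z\in\arg\min_{\mathcal B}\ell_m$.

Pairwise links are predicted by $\theta^{(2)}(\tilde Z)$, and hyperlinks by $\theta^{(m)}(\hat Z)$.

## 4 Theoretical Results

We keep the boundedness assumption of [14].

**(C1):** The true latent factors satisfy $\|Z^*\|_\infty\le C$.

For $\kappa\ge0$ and $\rho\in[0,1]$, let $\mathcal P(\kappa,\rho)$ be the class of models in Section 2 that satisfy (C1), $\kappa(Z^*)\ge\kappa$ and $0\le\rho_e\le\rho$, and for which (1) lies in $[0,1]$.

**Remark 4.1.** Taking $\kappa=0$ imposes nothing on the factors beyond (C1). It allows weak latent features, and it allows $r$ to exceed the true rank.

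We begin with the original estimator. Let $\bar C_0=\binom m2n_m/M_2$ be the expected number of observed hyperlink statuses that contain a given pair. It is the order assigned to $C_0$ in [14] under uniform sampling.

**Theorem 4.1.** *For every model in $\mathcal P(0,\rho)$ and every $t\ge0$, with probability at least $1-10\exp(-t)$, every JLE estimator $\check Z$ satisfies*
$$d_2^2(\check Z,Z^*)+w\,d_m^2(\check Z,Z^*)\le K\left\{(N+t)\left(\frac1{n_2}+w\,\frac{1+\bar C_0\rho^2}{n_m}\right)+\lambda N+\tau\right\}.$$

The factor $(1+C_0\rho)^2$ is thus replaced by $1+\bar C_0\rho^2$, and it multiplies only the hyperlink term. Take $w=n_m/\{n_2(1+\bar C_0\rho^2)\}$ and $\lambda N+\tau\le N/n_2$. The two squared errors are then at most of order $N/n_2$ and $N/n_m+\rho^2/N$, however large the overlap is.

This bound shows no gain in hyperlink prediction from the pairwise data. To describe that gain, define
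$$n_*=n_m+\kappa n_2+\sqrt{Nn_2},\qquad R=\min\left\{1,\ \frac N{n_*}+\frac{\log(2+n_m)}{n_m}+\frac{\rho^2}N\right\}.$$

**Theorem 4.2.** *For every model in $\mathcal P(\kappa,\rho)$ and every $t\in[0,N]$, the estimator of Section 3.2 satisfies*
$$P\left[d_m^2(\hat Z,Z^*)>K\left\{\frac N{n_*}+\frac{\log(2+n_m)+t}{n_m}+\frac{\rho^2}N\right\}\right]\le14\exp(-t).$$
*Moreover, $E\,d_m^2(\hat Z,Z^*)\le KR$ and $E\,d_2^2(\tilde Z,Z^*)\le K\min(1,N/n_2)$.*

If $n_2/N\to\infty$, the hyperlink probabilities are therefore estimated consistently as soon as $n_m\to\infty$, however slowly. Most nodes need not appear in any observed hyperlink status.

The next theorem applies to all estimators. Under our sampling scheme this includes the augmented JLE of [14], because augmented statuses are functions of the observed data.

**Theorem 4.3.** *There are positive constants $c,\kappa_0,N_0$, depending only on $(m,r,\beta,C)$, with the following property. Let $N\ge N_0$, $\kappa\in[0,\kappa_0]$, $\rho\in[0,1]$ and $p_2,p_m\in(0,1]$. Put $H=\log(2+n_m)$ if $\kappa=0$ and $r>m$, and $H=1$ otherwise. Define*
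$$\underline R=\min\left\{1,\ \frac N{n_*}+\frac H{n_m}+\frac{\rho^2N}{N^2+\kappa n_m+\sqrt{Nn_m}}\right\}.$$
*Then every estimator $\hat\theta$ of the hyperlink probabilities satisfies*
$$\sup_{\mathcal P(\kappa,\rho)}P\left(\|\hat\theta-\theta^{(m)}(Z^*)\|^2\ge c\underline R\right)\ge\frac14 .$$
*This remains true if every $\rho_e$ is known to equal $\min(\rho,1/4)$.*

Combining the two theorems gives the minimax rate.

**Corollary 4.4.** *Let $N\ge N_0$ and $\kappa\in[0,\kappa_0]$. Then*
$$\inf_{\hat\theta}\sup_{\mathcal P(\kappa,\rho)}E\|\hat\theta-\theta^{(m)}(Z^*)\|^2\asymp R$$
*under any one of the following conditions:*

*(a) $\kappa=0$, $r>m$ and $n_m\le N^3$;*

*(b) $N\log N\le n_m\le N^3$ and $\kappa n_m\le N^2$;*

*(c) $n_m\ge N\log N$ and $\rho^2n_m\le N^2$.*

*If also $p_m\le p_2$, the same conclusion holds for the loss $\|\hat\Theta-\Theta^*\|_F^2/(M_2+M_m)$ of [14], where $\Theta$ lists all pairwise and hyperlink probabilities.*

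The simulations in [14] use $m=3$ and $r=5$. For these values, condition (a) holds under (C1) at every pair of sampling rates, and the minimax risk is of exact order
$$\min\left\{1,\ \frac N{n_3+\sqrt{Nn_2}}+\frac{\log(2+n_3)}{n_3}+\frac{\rho^2}N\right\}.$$

To compare with Theorem 4.1 of [14], take $\kappa=\rho=0$, $p_2=1$ and $n_m=N^{3/2}$. The squared rate stated there is $1/(n_2+n_m)\asymp N^{-2}$. Multiplying by the number of parameters would give $N^{-1}$. The minimax risk is in fact of order $N^{-1/2}$, so inserting a dimension factor does not repair that statement.

The sample sizes do add when the factors are well conditioned. For fixed $\kappa\in(0,\kappa_0]$ and under condition (c), the minimax risk is of order $N/(n_2+n_m)$.

## 5 Discussion

The three terms of $R$ come from estimating the node positions, estimating their common orientation, and averaging over the randomness of the pairwise network. For all $m\ge3$, $r\ge2$ and $\kappa\le\kappa_0$, Theorems 4.2 and 4.3 show that uniformly consistent hyperlink prediction is possible if and only if $n_m\to\infty$ and $(n_2+n_m)/N\to\infty$.

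Two gaps remain outside Corollary 4.4. When $n_m<N\log N$ and either $r\le m$ or $\kappa>0$, our bounds can differ by the factor $\log(2+n_m)$. When $\rho^2n_m\gg N^2$ and either $\kappa n_m\gg N^2$ or $n_m\gg N^3$, the two dependency terms differ.

Our estimators are defined through non-convex minimization, and we make no claim about computing them efficiently. We also do not treat the dependent observation patterns considered in [14].

## Supplementary Materials

We use the inequalities of Bernstein and McDiarmid [1], and the inequalities of Fano and Pinsker and the Varshamov–Gilbert bound [10].

In terms of positive and negative parts,
$$f_e(Z)=\sum_{l=1}^r\Big\{2\prod_{i\in e}Z_{il}^++2\prod_{i\in e}Z_{il}^--\prod_{i\in e}(Z_{il}^++Z_{il}^-)\Big\}.\tag{3}$$
Hence $\eta_e$ is a polynomial in the vectors $(Z_i^+,Z_i^-)$, $i\in e$, and is affine in each of them. Scores are bounded on $\mathcal B$, so for $Z,W\in\mathcal B$,
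$$|\theta_e(Z)-\theta_e(W)|\asymp|\eta_e(Z)-\eta_e(W)|\le K\sum_{i\in e}|Z_i-W_i|.\tag{4}$$
In particular, $d_m^2(Z,W)\le K\|Z-W\|_F^2/N$.

### A.1 A Reduction to Finitely Many Arrays

The first lemma builds on the atomic decompositions of [4] and the maximal-volume principle [5]. It tracks the Euclidean and supremum norms together, which gives fast rates without a logarithmic loss.

**Lemma A.1.** *For $k\in\{2,m\}$ there is a deterministic set $\mathcal A_k$ of arrays on $\mathcal E_k$, with entries in $[-1,1]$ and $\log|\mathcal A_k|\le KN$, that has the following property. Suppose $x,y\ge0$, and a linear functional $\Lambda$ satisfies $|\Lambda(a)|\le x\|a\|+y$ for all $a\in\mathcal A_k$. Then for all $Z,W\in\mathcal B$, the array $T=\theta^{(k)}(Z)-\theta^{(k)}(W)$ and its entrywise square satisfy*
$$|\Lambda(T)|+|\Lambda(T^2)|\le K(x\|T\|+y).$$

*Proof.* Let $V=(V_1,\dots,V_k)$ be an ordered partition of the nodes into nonempty classes. Let $1_V$ be the indicator of the $k$-sets with one node in each class. For $u_j\in\mathbb R^{V_j}$, define the *product array* $[u]$ to equal $\prod_ju_j(i_j)$ on the set $\{i_1,\dots,i_k\}$ with $i_j\in V_j$, and zero elsewhere. Then
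$$\|[u]\|=M_k^{-1/2}\prod_j|u_j|,\qquad\|[u]\|_\infty=\prod_j\|u_j\|_\infty .$$

*Step 1: Product arrays.* For $s\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, let
$$B_{j,s}=\{u\in\mathbb R^{V_j}:\|u\|_\infty\le1,\ |u|\le s\}.$$
In the norm whose unit ball is $B_{j,s}$, this body contains a $1/2$-net with at most $5^{|V_j|}$ points. By iteration, every $u\in B_{j,s}$ equals $\sum_{h\ge0}2^{-h}v_h$ for some net points $v_h$.

Let $\mathcal A_k$ consist of all product arrays of net points, over all partitions and all levels $s_1,\dots,s_k$. Its size is at most $k^N(2+\log_2N)^k5^N$.

Given a nonzero $[u]$, rescale so that $\|u_j\|_\infty=1$ for all $j$. Choose $s_j\in[|u_j|,2|u_j|)$ and expand each $u_j$ as above. This writes $[u]$ as a combination of elements of $\mathcal A_k$ with total weight $2^k$, each of norm at most $2^k\|[u]\|$. By homogeneity, every product array satisfies
$$|\Lambda([u])|\le4^k\big(x\|[u]\|+y\|[u]\|_\infty\big).\tag{5}$$

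*Step 2: Score differences.* Let $D_e=\eta_e(Z)-\eta_e(W)$ and $\xi_i=(Z_i^+,Z_i^-,W_i^+,W_i^-)\in\mathbb R^{4r}$. Let $U_j\subset\mathbb R^{V_j}$ be the space of affine functions of $\xi_i$. Its dimension is at most $d=4r+1$. By (3), the restriction of $D$ to $V_1\times\dots\times V_k$ lies in $U_1\otimes\dots\otimes U_k$.

In a basis matrix of $U_j$, choose a set $I_j$ of $\dim U_j$ rows with maximal absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Therefore
$$\|u\|_\infty^2\le d\sum_{i\in I_j}u(i)^2\qquad\text{for all }u\in U_j.$$
By simultaneous diagonalization, $U_j$ has a basis that is orthonormal for the inner product $\sum_{i\in I_j}u(i)v(i)$ and orthogonal for the usual inner product. Its elements have supremum norm at most $\sqrt d$.

Expand $D1_V$ in the tensor product of these bases. The squared coefficients sum to $\sum_{I_1\times\dots\times I_k}D^2\le d^k\|D\|_\infty^2$, and the terms are mutually orthogonal in the usual inner product. Thus $D1_V$ is a sum of at most $d^k$ product arrays, each with norm at most $\|D\|$ and supremum norm at most $d^k\|D\|_\infty\le K$.

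*Step 3: Smooth multipliers.* Put
$$\Phi_1(s,s')=\int_0^1\sigma'(s'+h(s-s'))\,dh,\qquad\Phi_2(s,s')=(s-s')\Phi_1(s,s')^2.$$
Then $T=D\Phi_1$ and $T^2=D\Phi_2$, where each $\Phi$ is evaluated at $(\eta_e(Z),\eta_e(W))$.

By (3), each multiplier is a fixed $C^\infty$ function of $(\xi_{i_1},\dots,\xi_{i_k})$, and this vector ranges over a fixed bounded set. Multiply by a smooth cutoff equal to one on that set, and expand in a real Fourier series on a larger cube. This gives a representation
$$\sum_h\gamma_h\prod_{j=1}^k\phi_{h,j}(\xi_{i_j}),\qquad|\phi_{h,j}|\le1,\quad\sum_h|\gamma_h|\le K.$$
Multiplying a product array by $\prod_j\phi_{h,j}$ gives a product array and increases neither of its norms. Step 2 and (5) now yield
$$|\Lambda(T1_V)|+|\Lambda(T^21_V)|\le K(x\|D\|+y).$$

*Step 4: Averaging.* Assign the nodes to the $k$ classes independently and uniformly, with $1_V=0$ if a class is empty. Then $E\,1_V(e)=k!/k^k$ for every $e$. Average the last bound over $V$, and use $\|D\|\le K\|T\|$ from (4). ∎

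### A.2 Proof of Theorem 4.1

Write $\theta_e^*=\theta_e(Z^*)$. Define linear functionals by $S_2=0$ and
$$S_m(a)=\frac1{M_m}\sum_{e\in\mathcal E_m}\rho_e\{\Delta_e-q_e(Z^*)\}a_e,$$
$$F_k(a)=\frac1{n_k}\sum_{e\in\mathcal E_k}A_e(Y_e-\theta_e^*)a_e-S_k(a),\qquad G_k(a)=\frac1{n_k}\sum_{e\in\mathcal E_k}(A_e-p_k)a_e.$$
For $T=\theta^{(k)}(Z)-\theta^{(k)}(Z^*)$, expanding the square gives
$$\ell_k(Z)-\ell_k(Z^*)=\|T\|^2+G_k(T^2)-2F_k(T)-2S_k(T).\tag{6}$$

Fix $a$ with $\|a\|_\infty\le1$. Both $n_kF_k(a)$ and $n_kG_k(a)$ are sums of independent centered variables bounded by 2, with total variance at most $n_k\|a\|^2$. For $k=m$, this holds conditionally on $\mathbf Y$ and the pairwise observation indicators, by (1). Bernstein's inequality shows that, with probability at least $1-4\exp(-s)$,
$$|F_k(a)|+|G_k(a)|\le K\big(\|a\|\sqrt{s/n_k}+s/n_k\big).\tag{7}$$
Each of the two functionals accounts for $2\exp(-s)$ of the failure probability.

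The variable $S_m(a)$ has mean zero. Changing one status $Y_{ij}$ changes it by at most $b_{ij}=\rho M_m^{-1}\sum_{e\supset\{i,j\}}|a_e|$. By the Cauchy–Schwarz inequality,
$$\sum_{i<j}b_{ij}^2\le\frac{\rho^2}{M_m^2}\binom{N-2}{m-2}\binom m2\sum_ea_e^2=\binom m2^2\frac{\rho^2\|a\|^2}{M_2}.$$
McDiarmid's inequality gives $|S_m(a)|\le K\rho\|a\|\sqrt s/N$ with probability at least $1-2\exp(-s)$.

Take $s=t+\log|\mathcal A_k|$, apply a union bound over $\mathcal A_k$, and use Lemma A.1 for each of the five functionals. Put
$$\epsilon_2^2=\frac{N+t}{n_2},\qquad\epsilon_m^2=(N+t)\Big(\frac1{n_m}+\frac{\rho^2}{N^2}\Big).$$
We obtain an event $\mathcal G_t$ of probability at least $1-10\exp(-t)$ on which, for all $Z\in\mathcal B$ and $k\in\{2,m\}$,
$$|S_k(T)|\le K\rho\|T\|\sqrt{N+t}/N\tag{8}$$
and
$$\big|\ell_k(Z)-\ell_k(Z^*)-\|T\|^2\big|\le K(\epsilon_k\|T\|+\epsilon_k^2)\le\tfrac12\|T\|^2+K\epsilon_k^2.\tag{9}$$

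Now compare the criterion (2) at $\check Z$ and at $Z^*\in\mathcal B$. Since $\|Z^*\|_F^2\le KN$, inequality (9) gives
$$d_2^2(\check Z,Z^*)+w\,d_m^2(\check Z,Z^*)\le K(\epsilon_2^2+w\epsilon_m^2+\lambda N+\tau).$$
The theorem follows because $N^{-2}\asymp\bar C_0/n_m$. ∎

### A.3 Proof of Theorem 4.2

The next inequality is known in low-rank matrix recovery [3, 11]. We include its short proof.

**Lemma A.2.** *For $Z,W\in\mathbb R^{N\times r}$, let $\epsilon=\|WW^T-ZZ^T\|_F/N$. There is $Q\in O(r)$ such that $h=\|WQ-Z\|_F^2/N$ satisfies $\kappa(Z)h\le2\epsilon^2$ and $h^2\le2r\epsilon^2$.*

*Proof.* By the polar decomposition, we may rotate $W$ so that $W^TZ$ is symmetric and positive semidefinite. Put $U=W+Z$ and $X=W-Z$. Then $WW^T-ZZ^T=(UX^T+XU^T)/2$, and $U^TX$ is symmetric. Hence
$$N^2\epsilon^2=\tfrac12\operatorname{tr}(U^TU\,X^TX)+\tfrac12\operatorname{tr}\{(U^TX)^2\}\ge\tfrac12\operatorname{tr}(U^TU\,X^TX).$$
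The first claim follows from $U^TU\succeq Z^TZ$. The second follows from $U^TU=X^TX+4W^TZ\succeq X^TX$ and $\operatorname{tr}\{(X^TX)^2\}\ge\|X\|_F^4/r$. ∎

The bound in Theorem 4.2 decreases in $\kappa$, so we may take $\kappa=\kappa(Z^*)$. Write $\nu=\kappa n_2+\sqrt{Nn_2}$, so that $n_*=n_m+\nu$. We work on the event $\mathcal G_N$.

*The pairwise embedding.* By (9), $d_2^2(\tilde Z,Z^*)\le KN/n_2$. Through (4), this controls the off-diagonal entries of the Gram matrix. The diagonal entries are bounded and $n_2\le N^2$, so
$$\frac{\|\tilde Z\tilde Z^T-Z^*Z^{*T}\|_F^2}{N^2}\le\frac{KN}{n_2}+\frac KN\le\frac{KN}{n_2}.\tag{10}$$
Lemma A.2 gives a rotation with $h\le K\min\{N/(\kappa n_2),\sqrt{N/n_2}\}\le KN/\nu$. Rounding it to $\mathcal Q$ and using (4), we obtain
$$\min_{Q\in\mathcal Q}d_m^2(\tilde ZQ,Z^*)\le K(N/\nu+1/n_m).\tag{11}$$

By Weyl's inequality and (10), $|\hat\nu-\nu|\le K\sqrt{Nn_2}$. Both $\hat\nu$ and $\nu$ are at least $\sqrt{Nn_2}$, and therefore $\hat\nu\asymp\nu$.

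*The case $n_m>\hat\nu$.* Here $n_*\le Kn_m$. By (9),
$$d_m^2(\hat Z,Z^*)\le K(N/n_m+\rho^2/N)\le K(N/n_*+\rho^2/N).$$

*The case $n_m\le\hat\nu$.* Here $n_*\le K\nu$. Let $T_Q=\theta^{(m)}(\tilde ZQ)-\theta^{(m)}(Z^*)$. These arrays are fixed once we condition on $\mathbf Y$ and the pairwise observation indicators.

Under this conditioning alone, apply the bounds in (7) to $F_m(T_Q)$ and $G_m(T_Q^2)$ with $s=t+\log|\mathcal Q|$, noting that $\|T_Q^2\|\le\|T_Q\|$. They hold for all $Q\in\mathcal Q$ outside an event of probability $4\exp(-t)$. On $\mathcal G_N$, the uniform bound (8) controls $S_m(T_Q)$, even though $T_Q$ depends on $\mathbf Y$. On the intersection of these events, (6) gives
$$\big|\ell_m(\tilde ZQ)-\ell_m(Z^*)-\|T_Q\|^2\big|\le\tfrac12\|T_Q\|^2+K(s/n_m+\rho^2/N),\qquad Q\in\mathcal Q.$$
By the definition of $\hat Q$,
$$\|T_{\hat Q}\|^2\le3\min_{Q\in\mathcal Q}\|T_Q\|^2+K(s/n_m+\rho^2/N).$$
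Together with (11), this is the required bound.

The total failure probability is at most $10\exp(-N)+4\exp(-t)\le14\exp(-t)$. To bound $E\,d_m^2$, integrate over $t\in[0,N]$ and use $d_m\le1$ and $\exp(-N)\le K/n_m$. The bound on $E\,d_2^2$ follows from $\mathcal G_N$, since $d_2\le1$ and $\exp(-N)\le KN/n_2$. ∎

### A.4 Proof of Theorem 4.3

We use the standard reduction to testing. Suppose $J$ models have pairwise $d_m$-distances at least $2s$, and that one of the following holds:

- $J=2$, and the Kullback–Leibler divergence is at most $1/2$;
- $J\ge4$, and all pairwise divergences are at most $(\log J)/4$.

Then every estimator has error at least $s$ with probability at least $1/4$ under one of the models. This follows from Pinsker's inequality in the first case and Fano's inequality in the second. It suffices to treat the three terms of $\underline R$ separately, each truncated at one.

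Set every $\rho_e$ equal to $\rho'=\min(\rho,1/4)$. Fix $\alpha\in(0,C/3]$ so small that all link probabilities lie in $[3/8,5/8]$ whenever $\|Z\|_\infty\le3\alpha$. For such $Z$, condition (C1) holds and (1) lies in $[1/8,7/8]$. Define $g_e(Z)=\theta_e(Z)-\rho'q_e(Z)$ for $e\in\mathcal E_m$.

**Lemma A.3.** *If $\|Z\|_\infty,\|W\|_\infty\le3\alpha$, the laws of the observed data satisfy*
$$\mathrm{KL}(P_Z,P_W)\le K\big\{\min(N^2,n_2+n_m)\,d_2^2(Z,W)+n_m\|g(Z)-g(W)\|^2\big\}.$$

*Proof.* Reveal in addition the status of every pair contained in an observed $m$-set. This can only increase the divergence. Each pair is now seen with the same probability, and the expected number of pairs seen is at most $\min\{M_2,\,n_2+\binom m2n_m\}$.

Given the observation indicators and these pairs, the observed hyperlinks are independent with means $g_e+\rho'\Delta_e$. Two Bernoulli laws with means $u,v\in[1/8,7/8]$ have divergence at most $10(u-v)^2$. The chain rule for divergences gives the claim. ∎

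**A common construction.** Put
$$z=\alpha(2,1,\dots,1)^T,\qquad\zeta=(m-1)z+\beta(z_1^{m-1},\dots,z_r^{m-1})^T.$$
The vector $\zeta$ is the gradient of $\eta_e$ in one row when all $m$ rows equal $z$. Since $m\ge3$, the vectors $(2,1)$ and $(2^{m-1},1)$ are linearly independent. Hence every unit vector $v$ supported on the first two coordinates satisfies
$$|v^Tz|+|v^T\zeta|\ge c.\tag{12}$$

Fix such a $v$ and a number $\delta\in[0,\alpha/4]$. Let $\mu=\sqrt{4r(r+2)\kappa}$, and choose $\kappa_0$ so that $\mu\le\alpha/4$. Split the nodes into $r+2$ groups, each of size at least $N/\{2(r+2)\}$, and place them as follows:

- the *anchor* nodes are at $z$;
- for $l=1,\dots,r$, one group is at $z+\mu\mathbf e_l$, where $\mathbf e_l$ is the $l$th coordinate vector;
- each node $i$ of the remaining group $I$ is at $z+\delta\omega_iv$, with $\omega_i\in\{-1,1\}$.

Call this matrix $Z^\omega$. Its entries lie in $[\alpha/2,3\alpha]$. For a unit vector $x$,
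$$\mu^2=\sum_l(\mu x_l)^2\le2r\Big\{(x^Tz)^2+\sum_l(x^Tz+\mu x_l)^2\Big\}\le4r(r+2)\frac{|Z^\omega x|^2}N.$$
Thus $\kappa(Z^\omega)\ge\kappa$.

By the Varshamov–Gilbert bound, there are $J\ge2^{|I|/8}$ sign vectors, any two of which differ in at least $|I|/8$ places. Take two of them, $\omega$ and $\omega'$. Consider an $m$-set made of one node where they differ and $m-1$ anchors. Its two scores differ by exactly $2\delta|v^T\zeta|$. Such sets form a fraction at least $c$ of $\mathcal E_m$, so
$$d_m^2(Z^\omega,Z^{\omega'})\ge c\,\delta^2(v^T\zeta)^2,\qquad\log J\ge cN.\tag{13}$$
Below, $c_1$ is a sufficiently small constant.

**The term $N/n_*$.** Choose $v$ with $v^Tz=0$. Then $|v^T\zeta|\ge c$ by (12).

Every row is within $\mu+\delta$ of $z$. Changing one sign therefore changes an inner product between distinct nodes by at most $2\delta(\mu+\delta)$. So, between any two hypotheses, $d_2^2\le K\delta^2(\kappa+\delta^2)$. Also, each $g_e$ changes by at most $K\delta$. Lemma A.3 gives
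$$\mathrm{KL}\le K\{n_2\delta^2(\kappa+\delta^2)+n_m\delta^2\}.$$
With $\delta^2=c_1\min(1,N/n_*)$, this is at most $Kc_1N\le(\log J)/4$. By (13), we obtain the lower bound $c\min(1,N/n_*)$.

**The dependency term.** Assume $\rho>0$. When all rows are within $\alpha/2$ of $z$, the function $g_e$ is smooth and symmetric in its $m$ rows, with second derivatives bounded by $K$. At $(z,\dots,z)$, its gradient in any one row is $b_1\zeta-\rho'b_2z$, where
$$b_1=\sigma'\big(\eta_e(z,\dots,z)\big),\qquad b_2=(m-1)\,\sigma(|z|^2)^{\binom m2}\{1-\sigma(|z|^2)\}$$
are positive constants.

Choose $v$, supported on the first two coordinates, orthogonal to this gradient. Then $v^T\zeta=\rho'(b_2/b_1)v^Tz$. By (12), $|v^Tz|\ge c$, and hence $|v^T\zeta|\ge c\rho$. This direction changes the marginal hyperlink probabilities, while at $(z,\dots,z)$ it leaves the conditional probabilities (1) unchanged to first order.

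Indeed, when all rows are within $\mu+\delta$ of $z$, the derivative of $g_e$ along $v$ in any row is at most $K(\mu+\delta)$ in absolute value. Changing the signs in $e$ one at a time gives
$$\|g(Z^\omega)-g(Z^{\omega'})\|^2\le K\delta^2(\kappa+\delta^2).$$
Also $d_2^2\le K\delta^2$. By Lemma A.3,
$$\mathrm{KL}\le K\{N^2\delta^2+n_m\delta^2(\kappa+\delta^2)\}.$$
Take $\delta^2=c_1N/(N^2+\kappa n_m+\sqrt{Nn_m})$. The divergence is again at most $Kc_1N\le(\log J)/4$, and (13) gives the lower bound $c\rho^2\delta^2$, as required.

**The term $1/n_m$.** Let $Z$ be the common construction with $\delta=0$. Obtain $W$ by rotating its first two columns through the angle $\varphi=\{c_1\min(1,1/n_m)\}^{1/2}$. Then $\|W\|_\infty\le3\alpha$ and $WW^T=ZZ^T$. Thus $\kappa(W)=\kappa(Z)$, and Lemma A.3 and (4) give $\mathrm{KL}\le Kn_m\varphi^2\le1/2$.

On an $m$-set of anchors,
$$f_e(W)=\alpha^m\{(2\cos\varphi+\sin\varphi)^m+(\cos\varphi-2\sin\varphi)^m+r-2\}.$$
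The derivative at $\varphi=0$ is $m\alpha^m(2^{m-1}-2)>0$. Hence $d_m^2(Z,W)\ge c\varphi^2$, which gives the lower bound $c\min(1,1/n_m)$.

**The logarithm, for $\kappa=0$ and $r>m$.** If $n_m<3$, the preceding bound suffices. If $n_m>N^2$, then $n_*\le2n_m$ and $\log(2+n_m)\le KN$, so the term $N/n_*$ suffices. Assume therefore that $3\le n_m\le N^2$.

We construct many embeddings with one Gram matrix, whose hyperlink scores differ only through the signs $\psi_{l,e}$. Put
$$L=m+1\le r,\qquad J=\lceil K_1(n_m/\log n_m)^{1/10}\rceil,$$
where $K_1\ge4$ is a large constant. Then $J\ge4$ and $\log J\ge(\log n_m)/20$. For $N\ge N_0$, we also have $2LJ\le N$.

Assign the nodes as evenly as possible to types $\chi(i)\in\{0,\dots,LJ-1\}$. Each type has at least two nodes, and between $N/(2LJ)$ and $2N/(LJ)$ nodes. Let $\varphi_j=2\pi j/(LJ)$ and $\gamma=\cos\{\pi/(LJ)\}$. For $b=0,\dots,J-1$, define
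$$Z^b_{il}=\alpha\big\{\gamma-\cos(\varphi_{\chi(i)}-\varphi_{b+(l-1)J})\big\},\qquad l=1,\dots,L,$$
and set the remaining columns to zero. For $l\le L$, the entry $Z^b_{il}$ is positive unless $\chi(i)=b+(l-1)J$. In that case it equals $-\alpha(1-\gamma)$, where $1-\gamma\asymp J^{-2}$.

For any nodes $i_1,\dots,i_k$ with $k\le m$, the quantity $\sum_l\prod_jZ^b_{i_jl}$ sums a trigonometric polynomial of degree less than $L$ over the $L$ equally spaced points $\varphi_b+2\pi(l-1)/L$. It equals $L$ times the constant coefficient, so it does not depend on $b$. Consequently all the $Z^b$ have the same Gram matrix, and
$$\eta_e(Z^b)-\eta_e(Z^{b'})=\beta(X_e^b-X_e^{b'}),\qquad\text{where }X_e^b=f_e(Z^b)-\sum_l\prod_{i\in e}Z^b_{il}.$$

A column contributes nothing to $X_e^b$ unless it has at least two negative entries on $e$. This occurs for a fraction at most $KJ^{-2}$ of the $m$-sets, and then $|X_e^b|\le KJ^{-4}$. Thus $\|X^b\|^2\le KJ^{-10}$. By Lemma A.3 and (4),
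$$\mathrm{KL}\le Kn_mJ^{-10}\le KK_1^{-10}\log n_m\le\tfrac14\log J$$
when $K_1$ is large enough.

It remains to separate $b\ne b'$. Call a type $j$ *admissible* if $\cos(\varphi_j-\varphi_b)\le0$ and $j\not\equiv b,b'\pmod J$. Since $L\ge4$, the first condition holds for at least $2J$ cyclically consecutive types. At least $2J-4\ge J$ of these are admissible, so there are at least $N/(2L)$ nodes of admissible type.

Let $e$ consist of two nodes of type $b$ and $m-2$ nodes of admissible type. Such sets form a fraction at least $cJ^{-2}$ of $\mathcal E_m$. Under $Z^{b'}$, no entry on $e$ is negative, so $X_e^{b'}=0$. Under $Z^b$, the first column has exactly two negative entries on $e$, and the other columns have none. Since $m\ge3$, we have $\psi_{1,e}=-1$ while the signed product is positive. Therefore
$$|X_e^b|=2\prod_{i\in e}|Z^b_{i1}|\ge2\alpha^m(1-\gamma)^2\gamma^{m-2}\ge cJ^{-4}.$$
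It follows that $d_m^2(Z^b,Z^{b'})\ge cJ^{-10}\ge c\log(2+n_m)/n_m$. The reduction to testing completes the proof. ∎

### A.5 Proof of Corollary 4.4

It suffices to show that $\underline R\ge cR$. Note that $n_*\le n_m+KN^2$.

Under (a) or (b), the dependency term of $\underline R$ is at least $\rho^2/(3N)$. Under (c), $\rho^2/N\le KN/n_*$.

Under (a), $H=\log(2+n_m)$. Under (b) or (c), we have $N\log N\le n_m\le N^m$, so
$$\frac{\log(2+n_m)}{n_m}\le K\min\Big(\frac N{n_m},\frac1N\Big)\le\frac{KN}{n_*}.$$
This proves the first assertion.

The loss of [14] is at least half the hyperlink loss, because $M_m\ge M_2$. For our estimator, Theorem 4.2 bounds its expectation by
$$KR+KN^{2-m}\min(1,N/n_2).$$
If $p_m\le p_2$, the second summand is at most $KN/n_m$. It is also at most a constant times each of $1$, $N/(\kappa n_2)$ and $\sqrt{N/n_2}$. Hence it is at most $K\min(1,N/n_*)\le KR$. ∎
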